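# Loss-Efficient Lasso Tuning from a Gram Matrix and Online Debiased Expectile Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** When only a Gram matrix is stored, the Lasso penalty can be chosen by minimizing $N\log\mathrm{RSS}+a\cdot\mathrm{df}$. We determine for which $a$ this choice is asymptotically as good as the best candidate penalty. The observations are i.i.d. and sub-Gaussian, with well-conditioned second moments and nondegenerate scores. No linear model, sparsity or homoscedasticity is assumed. Let $p\ge N^{1+\gamma}$ and $\log p=o(N^{1/4})$, and stop the path at $k$ variables, where $\log p\ll k\ll N/\log p$. Then the criterion is loss efficient for all such distributions if and only if $a\to\infty$ and $a=o(\log p)$. Over this class the Hannan–Quinn criterion is efficient, while AIC and the extended BIC are not. Ordinary BIC is efficient exactly when $\log p/\log N\to\infty$, and otherwise loses at most a constant factor. The upper bounds tolerate data-dependent reweighting of a small fraction of the sample. Under sparsity and regularity conditions, this gives valid debiased inference for streaming expectile regression with BIC-tuned nodewise regression.

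## 1. Introduction

Expectile regression (Newey and Powell, 1987) is least squares with weights determined by the signs of the residuals. Cao and Wang (2026) use this structure for high-dimensional streams. Their DeCOER method freezes past weights, stores weighted Gram matrices, and applies the debiasing step of Zhang and Zhang (2014) and van de Geer et al. (2014). Since the observations have been discarded, they tune the nodewise Lasso by ordinary BIC. Their theory assumes, in its Condition (C7), that BIC returns a penalty of the correct order. This raises a general question: how well can the Lasso be tuned from a Gram matrix alone?

Classical theory is discouraging. For least squares model selection, loss efficiency is associated with the AIC penalty $a=2$, and BIC is generally inefficient (Shibata, 1981; Li, 1987; Shao, 1997). Zhang, Li and Tsai (2010) and Flynn, Hurvich and Simonoff (2013) prove efficiency of AIC-type criteria for penalized estimators with $p=o(N)$. For larger $p$, the usual advice for variable selection is to take $a$ of order at least $\log p$ (Chen and Chen, 2008; Fan and Tang, 2013). Moreover, a nodewise regression is generally misspecified and heteroscedastic. The usual correction to AIC then involves fourth moments, which a Gram matrix does not record.

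Guarantees for the high-dimensional Lasso cover other settings. Bellec and Zhang (2021) study unbiased risk estimation with Gaussian noise. Miolane and Montanari (2021) obtain optimal tuning for independent Gaussian covariates with $p\asymp N$. Chetverikov, Liao and Chernozhukov (2021) prove nearly optimal rates for cross-validation. Giraud, Huet and Verzelen (2012, Appendix A) observe that BIC overfits with SCAD and hard thresholding but apparently not with the Lasso, and note the lack of a justification for general designs.

Under the conditions of Section 4, this paper makes three contributions.

1. We prove a model-free oracle inequality with leading factor $1+\eta+Ca/\log p$, for every $\eta>0$ and all sufficiently large $a$.
2. We show that $1\ll a\ll\log p$ is necessary and sufficient for loss efficiency over the class considered.
3. We prove asymptotic normality of the studentized DeCOER estimator without any assumption on the penalty that BIC selects.

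The reason for the wide range is a separation of scales. A spurious Lasso variable reduces $N\cdot\mathrm{RSS}$ by $O(1)$ on average, whereas shrinking a real variable costs order $\log p$ in scaled squared bias. Any $a$ between these scales removes the noise and barely changes the bias. Under Gaussian noise, the first fact is reflected in the degrees-of-freedom formula of Zou, Hastie and Tibshirani (2007) and the covariance test of Lockhart et al. (2014). We establish it uniformly along the path without Gaussianity. The role of the bias is studied by van de Geer (2018) and Bellec (2018), and we follow the former in comparing with a noiseless Lasso.

Section 2 recalls the streaming estimator, and Section 3 formulates the tuning problem. Section 4 states the results and Section 5 concludes. Proofs are in the Appendix.

## 2. Preliminary

Let $y_i=x_i^\top\beta_0+\epsilon_i$ and $w(r)=|\tau-1\{r<0\}|$, with $\tau\in(0,1)$ fixed. After batch $b$, a total of $N_b$ observations have arrived. The estimate $\tilde\beta_b$ is computed by minimizing a weighted residual sum of squares, divided by $2N_b$, plus $\lambda_b\|\theta\|_1$. The current batch has weights $w(y_i-x_i^\top\theta)$, and earlier batches keep their frozen weights.

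For observation $i$ in batch $b$, the frozen residual and weight are $\tilde\epsilon_i=y_i-x_i^\top\tilde\beta_b$ and $\tilde w_i=w(\tilde\epsilon_i)$. After $N$ observations the method holds the last estimate $\tilde\beta$ and
$$\mathbf Z=\sum_i\tilde w_ix_ix_i^\top,\qquad \mathbf U=\sum_i\tilde w_ix_iy_i,\qquad \mathbf M=\sum_i\tilde w_i^2\tilde\epsilon_i^2x_ix_i^\top .$$
For coordinate $j$, the nodewise vector $\hat v$ minimizes $v^\top\mathbf Zv/(2N)+\lambda\|v_{-j}\|_1$ subject to $v_j=1$. Put
$$\tilde\Theta_j=\frac{\hat v}{(\mathbf Z\hat v/N)_j},\qquad \tilde\beta_{\mathrm{de},j}=\tilde\beta_j+\frac{\tilde\Theta_j^\top(\mathbf U-\mathbf Z\tilde\beta)}N,\qquad \tilde\Omega_{jj}=\frac{\tilde\Theta_j^\top\mathbf M\tilde\Theta_j}N.\tag{1}$$
The nodewise problem is a Lasso on the i.i.d. vectors $\sqrt{w(\epsilon_i)}\,x_i$, except that some observations carry the wrong weight.

## 3. Penalty Selection from a Gram Matrix

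### 3.1 Model framework

From now on $z_i=(x_i^\top,y_i)^\top\in\mathbb R^{p+1}$ denotes a generic sample, whose law may depend on $N$. Let $\Sigma=Exx^\top$ and $\beta=\Sigma^{-1}Exy$. The loss is the excess prediction risk
$$L(\theta)=E(y-x^\top\theta)^2-E(y-x^\top\beta)^2=(\theta-\beta)^\top\Sigma(\theta-\beta).$$
We observe only $\sum_i\omega_iz_iz_i^\top$. Ordinary regression has $\omega_i\equiv1$. Define
$$\mathrm{RSS}(\theta)=\frac1N\sum_i\omega_i(y_i-x_i^\top\theta)^2,\qquad \hat\beta_\lambda\in\arg\min_\theta\{\mathrm{RSS}(\theta)/2+\lambda\|\theta\|_1\}.$$

### 3.2 The criterion

Let $\lambda$ range over $(0,\infty)$, or over a grid $\{q_N^i:i\in\mathbb Z\}$ with $q_N\downarrow1$. Follow the path downward and stop when it first has more than $k$ variables. The candidates are
$$\Lambda=\{\lambda:\|\hat\beta_{\lambda'}\|_0\le k\text{ for all }\lambda'\ge\lambda\}.$$
Some restriction is needed when $p>N$, since RSS can approach zero. Let $\hat\lambda$ minimize
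$$\mathrm{IC}(\lambda)=N\log\mathrm{RSS}(\hat\beta_\lambda)+a\|\hat\beta_\lambda\|_0$$
over $\Lambda$. Any point within $1$ of the infimum will also do. The oracle loss is $L^*=\inf_{\lambda\in\Lambda}L(\hat\beta_\lambda)$.

For $\omega_i\equiv1$, call the criterion *loss efficient* if, for every $\eta>0$,
$$L(\hat\beta_{\hat\lambda})\le(1+\eta)L^*+O_p(1/N).$$

## 4. Large Sample Properties and Statistical Inference

Write $\ell=\log p$ and $D=\sum_l\min(N\beta_l^2,\ell)$, and let $\|\cdot\|$ be the Euclidean norm. For fixed $K\ge1$ and $\gamma\in(0,1)$, assume:

- **(C1)** The $z_i$ are i.i.d. For every unit vector $v$, $\|v^\top z\|_{\psi_2}\le K$ and $E(v^\top z)^2\ge1/K$.
- **(C2)** $E\{x_l^2(y-x^\top\theta)^2\}\ge1/K$ for every coordinate $l$ and every $\theta$.
- **(C3)** $0\le\omega_i\le K$. With probability tending to one, at most $F$ multipliers differ from $1$, where $f:=F\log N/N\le\ell^{-2}$. The multipliers may depend arbitrarily on the data.
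- **(C4)** $p\ge N^\gamma$, $\ell^4=o(N)$, $1\le k=o(N/\ell)$, and $k+D+Nf^2\le p^{1-\gamma}$.

Given (C1), Condition (C2) holds with a suitable constant if $\mathrm{Var}(y\mid x)$ is bounded below, or if the covariates take values $\pm1$. Since $D=O(N)$, the last part of (C4) holds for some $\gamma$ whenever $p\ge N^{1+\gamma'}$ with $\gamma'>0$. Put $\nu=1+Nf^2$. Constants $c,C$ depend only on $K$ and $\gamma$.

To state the lemmas, index the path by $t=\sqrt N\lambda$. Let $\beta_t^\circ$ minimize $L(\theta)/2+\lambda\|\theta\|_1$, and set
$$h_t=\sqrt N(\beta_t^\circ-\beta),\quad g_t=-\Sigma h_t,\quad B_t=h_t^\top\Sigma h_t,\quad T_t=\{l:|g_{t,l}|>t/2\}.$$
The optimality condition is $g_t\in t\,\partial\|\beta_t^\circ\|_1$, so $T_t$ contains the support of $\beta_t^\circ$.

**Lemma 1.** Under (C1), $B_t$ is nondecreasing, $t^2|T_t|\le CB_t$, and $B_t\asymp\sum_l\min(N\beta_l^2,t^2)$. If $\eta$ is small and $t\le t'\le(1+\eta)t$, then $\|h_{t'}-h_t\|\le C\eta\sqrt{B_t}$ and $B_{t'}\le(1+C\eta)B_t$.

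Fix a small $\eta>0$ and put $\delta=\eta^2$. Fix a sequence $\chi$ with $\chi/\nu\to\infty$ and $\chi\le\nu\sqrt\ell$. Let $t_0=\{\gamma\ell/(64K)\}^{1/2}$, and call the points $t_0(1+\delta)^i$, $i\ge0$, *anchors*.

For $t\ge t_0$, let $\bar t$ be the largest anchor not exceeding $t$. The symbols $\beta^\circ,h,g,B,T$ without subscripts refer to $\bar t$. Define
$$\tilde y_i=y_i-x_i^\top\beta^\circ,\qquad \xi=N^{-1/2}\sum_ix_i\tilde y_i-g,\qquad Y(r)^2=\sum_{l\notin T}(|g_l+\xi_l|-r)_+^2,$$
$$u=\sqrt N(\hat\beta_t-\beta^\circ),\qquad R=\|u\|,\qquad d=\|\hat\beta_t\|_0,\qquad W=\delta^2B+\chi,$$
and $Q(\theta)=N\{\mathrm{RSS}(\theta)-\mathrm{RSS}(\beta)\}$. The vector $\xi$ is a centered i.i.d. sum. The next three lemmas hold under (C1)–(C4) with probability tending to one.

**Lemma 2.** For each fixed $\varepsilon\in(0,1)$ there is $C_\varepsilon$, not depending on $\eta$, such that at every anchor
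$$Y(r+C_\varepsilon/\sqrt\ell)\le\varepsilon Y(r)+\sqrt\chi\qquad\text{for all }r\ge\bar t.$$
At the anchor $t_0$, also $Y(4t_0)^2\ge p^{1-\gamma/2}$.

**Lemma 3.** Every candidate has $t\ge t_0$ and satisfies
$$R^2\le C(W+d/\ell),\qquad |Q(\hat\beta_t)-B|\le\delta B+\chi+CR\sqrt{B+\chi+\ell d}.\tag{2}$$

**Lemma 4.** Every candidate satisfies $B\le\max\{\chi/\delta^2,\ (1+C\eta)NL(\hat\beta_t)\}$.

A union bound over supports would give $d\ell$ in the first inequality of (2). Lemma 3 replaces this by $d/\ell$. Lemma 4 says that noise cannot cancel a fixed fraction of the bias, which is needed for a leading constant of one.

**Theorem 1.** Assume (C1)–(C4) and $a\ge a_0(K,\gamma)$, a sufficiently large constant. For every $\eta>0$,
$$L(\hat\beta_{\hat\lambda})\le\Big(1+\eta+\frac{Ca}{\ell}\Big)\{L^*+O_p(\nu/N)\},$$
$$\|\hat\beta_{\hat\lambda}\|_0\le\frac C\ell\Big(1+\frac\ell a\Big)^2\{NL^*+O_p(\nu)\}.$$
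If $D/\nu\to\infty$, then $NL^*\ge cD$ with probability tending to one. If $D+\nu=o(k\ell)$, then $NL^*\le CD+O_p(\nu)$.

For unweighted data with $N\|\beta\|^2\to\infty$ and $1\ll a\ll\ell$, it follows that $L(\hat\beta_{\hat\lambda})/L^*\to1$ in probability. For unweighted data with $\|\beta\|_0\le s$ and $1\le s=o(k)$, BIC attains the rate $s\log p/N$. If $p$ is also polynomial in $N$, it selects $O_p(s)$ variables.

**Theorem 2.** Use the full path and $\omega_i\equiv1$. Suppose $p\ge N^{1+\gamma}$, $\ell^4=o(N)$ and $\ell\ll k\ll N/\ell$.

1. If $a=O(1)$, there are laws satisfying (C1)–(C2) for some $K$ such that $L^*=0$ and $NL(\hat\beta_{\hat\lambda})\ge ck/\ell$ with probability tending to one.
2. If $a\ge\alpha\ell$ and $0<\alpha'<\alpha$ are fixed, there are Gaussian linear models with $\Sigma=I$ and one nonzero coefficient such that $NL^*\le(2+o_p(1))\ell$, while $NL(\hat\beta_{\hat\lambda})=(2+\alpha')\ell$ with probability tending to one.

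Consequently, the criterion is loss efficient for every $K$ and every sequence of laws satisfying (C1)–(C2) **if and only if $a\to\infty$ and $a/\log p\to0$.**

In the setting of Theorem 2, the standard criteria compare as follows.

| Criterion | $a$ | Loss efficient over the class |
|---|---|---|
| AIC | $2$ | No |
| Hannan–Quinn | $2\log\log N$ | Yes |
| BIC | $\log N$ | Exactly when $\log p/\log N\to\infty$ |
| Extended BIC | $\log N+2\kappa\log p$, fixed $\kappa>0$ | No |

We return to the streaming model of Section 2. Let $H=E\{w(\epsilon)xx^\top\}$, and suppose row $j$ of $\Theta=H^{-1}$ has $s_j$ nonzero entries. For some $s\ge1$, assume:

- **(S1)** The pairs $(x_i,\epsilon_i)$ are i.i.d., $E\{w(\epsilon)\epsilon\mid x\}=0$, and $\|\epsilon\|_{\psi_2}\le K$. The conditional density of $\epsilon$ is at most $K$. The vector $x$ satisfies the bounds in (C1) and $\|x\|_\infty\le K$. Also $E\{x_l^2(v^\top x)^2\}\ge1/K$ whenever $l\ne j$ and $v_j=1$.
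- **(S2)** $\sqrt N\le k\le p^{1-\gamma}$, $k\ell=o(N)$, and $s_j\ell^2/\log N+s^2\ell^3\log N=o(\sqrt N)$.
- **(S3)** For a constant $K'$, with probability tending to one, $\|\tilde\beta_b-\beta_0\|_1\le K's\sqrt{\ell/N_b}$ for every batch $b$.

**Theorem 3.** Under (S1)–(S3), tune the nodewise regression as in Section 3 with $a=\log N$. Then the quantities in (1) satisfy
$$\sqrt N(\tilde\beta_{\mathrm{de},j}-\beta_{0j})/\tilde\Omega_{jj}^{1/2}\xrightarrow{d}N(0,1).$$
Given (S1)–(S2), Condition (S3) holds if $\|\beta_0\|_0\le s$, $N_1\gg s^4\ell\log^2N$, and the batch objectives are minimized exactly with $\lambda_b=A\sqrt{\ell/N_b}$ for a large constant $A$.

For polynomial $p$, the requirement on the precision row is the familiar $s_j\log p=o(\sqrt N)$.

## 5. Conclusion and Discussion

For well-conditioned sub-Gaussian data in the stated high-dimensional range, a Gram matrix suffices to tune the Lasso as well as an oracle, to first order. The criterion needs no correction for heteroscedasticity and no $\log p$ term. Adding such a term destroys efficiency.

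The oracle here uses the same stopped path as the criterion. Ill-conditioned designs and fits with more than order $N/\log p$ variables are not covered. The separation $1\ll a\ll\log p$ is logarithmic, so convergence may be slow, and no numerical study is reported. Theorem 3 covers first-batch cross-validation and inexact optimization only when they deliver (S3).

## Appendix A. Technical Proofs

We use three classical results. Let $S_N$ be $N^{-1/2}$ times a sum of centered i.i.d. variables with variance $\sigma^2$ and $\psi_1$ norm at most $C$.

- *Bernstein:* $P(|S_N|>r)\le2\exp\{-c\min(r^2,r\sqrt N)\}$.
- *Cramér* (Saulis and Statulevičius, 1991): if $\sigma^2\ge c$, then $P(S_N>r)/\{1-\Phi(r/\sigma)\}\to1$, uniformly over such laws and over $0\le r\le r_N$, whenever $r_N=o(N^{1/6})$.
- *Efron–Stein* (Boucheron et al., 2013, Theorem 3.1): $\mathrm{Var}\,Y\le\sum_iE(Y-Y^{(i)})_+^2$, where $Y^{(i)}$ uses an independent copy of observation $i$.

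### A.1 Proof of Lemma 1

Monotonicity follows by comparing the optimality inequalities at two penalties. Since $\|g_t\|^2\asymp\|h_t\|^2\asymp B_t$, we have $t^2|T_t|\le CB_t$.

Put $\vartheta=\sqrt N\beta$. Outside $T_t$ we have $h_{t,l}=-\vartheta_l$, so
$$\sum_l\min(\vartheta_l^2,t^2)\le\|h_t\|^2+t^2|T_t|\le CB_t.$$
Conversely, $B_t=-\sum_lg_{t,l}h_{t,l}$, and each summand is at most both $|g_{t,l}\vartheta_l|$ and $t|h_{t,l}|$. Use the first bound when $|\vartheta_l|\le t$ and the second otherwise. Cauchy–Schwarz gives the reverse inequality.

Finally, monotonicity of the subdifferential gives
$$c\|h_{t'}-h_t\|^2\le(g_t-g_{t'})^\top(h_{t'}-h_t)\le(t'-t)\|h_{t'}-h_t\|_1.$$
The difference is supported on $T_t\cup T_{t'}$. Hence its norm is at most $C\eta(\sqrt{B_t}+\sqrt{B_{t'}})$, and the triangle inequality proves both remaining claims. ∎

### A.2 Standard events

Let $k'=\lfloor N/\ell\rfloor$, $G=N^{-1}\sum_i\omega_ix_ix_i^\top$ and $e=N^{-1/2}\sum_i(\omega_i-1)x_i\tilde y_i$. The sample optimality condition reads
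$$\hat g_t:=g+\xi+e-Gu\in t\,\partial\|\hat\beta_t\|_1.\tag{3}$$
By Lemma 1, $B\le CN$, $\|\beta^\circ\|\le C$ and $|T|\le CN/\ell$. For anchors above $C\sqrt N$ we have $\beta^\circ=0$ and $T=\emptyset$. Thus only $O(\log N)$ distinct pairs $(\beta^\circ,T)$ occur. With probability tending to one, the following hold at all anchors.

- **(E1)** If $v,v'$ each have at most $2k$ nonzero entries outside $T$, then $|v^\top(G-\Sigma)v'|\le o(1)\|v\|\|v'\|$. If $v$ has at most $k'$ such entries, then $v^\top Gv\le C\|v\|^2$. Also $c\le\mathrm{RSS}(\hat\beta_t)\le C$ whenever $d\le k$.
- **(E2)** $\|\xi\|_\infty\le C_0\sqrt\ell/4$ for a large constant $C_0$, and $\|\xi_T\|^2\le\delta^2B$.
- **(E3)** $e=e'+e''$, where $\|e'\|^2\le\chi$ and $\|e''\|_\infty\le C/\sqrt\ell$.
- **(E4)** $|Q(\beta^\circ)-B|\le\delta B+\chi$.

For (E1), consider unit vectors supported on $T$, the response coordinate and $m\ge1$ further coordinates. Put $r=|T|+m\ell$. Bernstein's inequality, a $1/4$-net and a union bound show that their unweighted empirical second moments have error at most $C(\sqrt{r/N}+r/N)$. A further union bound over sets $I$ of $F$ observations gives
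$$\sum_{i\in I}(v^\top z_i)^2\le C(F\log N+r).\tag{4}$$
These bounds hold for all $m$, and also with $T$ replaced by $\emptyset$. Together with $\mathrm{RSS}(\hat\beta_t)\le\mathrm{RSS}(0)$, they imply (E1).

The first part of (E2) is Bernstein's inequality. The second fails at a given anchor with probability at most $C/(\delta^2\bar t^2)$, by Markov's inequality. These probabilities sum to $o(1)$.

For (E3), combine (4) with $\max_i\tilde y_i^2\le C\log N$. This gives $\|e_J\|^2\le C_1(Nf^2+f\ell|J|)$ for every $J$. Take $J=\{l:e_l^2>2C_1f\ell\}$ and $e'=e_J$. Then $\|e'\|^2\le2C_1Nf^2$, and the bound on $e''$ follows from $f\le\ell^{-2}$.

For (E4), the unweighted version of $Q(\beta^\circ)$ has mean $B$ and variance at most $CB$. Apply Chebyshev's inequality at half the stated tolerance. If $\beta^\circ\ne0$, then $B\ge c\bar t^2$, and the failure probabilities again sum to $o(1)$. The single value $\beta^\circ=0$ contributes at most $C/(\delta\chi)$. Sub-Gaussian maximal bounds show that reweighting changes $Q$ by at most $CF\log N\sqrt{B/N}\le\delta B/2+CNf^2/\delta$.

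### A.3 Proof of Lemma 2

If $\bar t>C_0\sqrt\ell$, then $Y(\bar t)=0$ by (E2). Only a bounded number of anchors remain, so fix one.

By (C2), $\sigma_l^2=\mathrm{Var}\,\xi_l\in[1/(2K),C]$. Uniformly for $t_0/2\le r\le3C_0\sqrt\ell$,
$$P(\pm\xi_l>r)\asymp\ell^{-1/2}e^{-r^2/(2\sigma_l^2)},\qquad E(\pm\xi_l-r)_+^2\asymp\ell^{-3/2}e^{-r^2/(2\sigma_l^2)}.\tag{5}$$
The first relation is Cramér's theorem. For the second, integrate the tail using Cramér's theorem up to a large multiple of $\sqrt\ell$. Bernstein's inequality makes the rest of the integral negligible.

Let $\mu(r)=EY(r)^2$, and let $n(r)$ count the nonzero terms in $Y(r)^2$. Since $|g_l|\le\bar t/2$ outside $T$, (5) gives
$$\mu(r+b/\sqrt\ell)\le Ce^{-cb}\mu(r),\qquad En(r)\le C\ell\mu(r),\tag{6}$$
for $b\ge0$ and arguments in $[\bar t,2C_0\sqrt\ell]$. Also $\mu(C_0\sqrt\ell)\le1$ when $C_0$ is large.

To control fluctuations, write
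$$Y(r)=\max\{v^\top(g+\xi)-r\|v\|_1:\|v\|\le1,\ v_T=0\}.$$
There is a maximizer $v^*$ with $n(r)$ nonzero entries. Efron–Stein yields
$$\mathrm{Var}\,Y(r)\le C+\frac2NE\sum_i(x_i^\top v^*)^2\tilde y_i^2.$$
Truncate $\tilde y_i^2$ at $C_2\ell$. For large $C_2$, this changes the normalized expectation by at most $E\|x\|^2\tilde y^21\{\tilde y^2>C_2\ell\}\le1$.

For a fixed unit vector $v$, put $V_i=(x_i^\top v)^2\min(\tilde y_i^2,C_2\ell)$. The inequality $e^z\le1+ze^z$ and Cauchy–Schwarz give $Ee^{cV_i/\ell}\le1+C/\ell$. Chernoff's bound, nets and a union over supports now show that, with probability at least $1-e^{-z}$,
$$\sum_iV_i\le C(N+\ell^2\|v\|_0+\ell z)\qquad\text{for all unit }v.$$
Integrating and using (6), we obtain
$$E\{Y(r)-\sqrt{\mu(r)}\}^2\le2\,\mathrm{Var}\,Y(r)\le C+C\ell^3\mu(r)/N.\tag{7}$$

Set $r_i=\bar t+ib/\sqrt\ell$, with $b$ so large that $\mu(r_{i+1})\le(\varepsilon/3)^2\mu(r_i)$. Let $i_*=O(\ell)$ be the first index with $\mu(r_i)<\chi/4$. By (7), except with probability $O(1/\chi+\ell^4/N)$,
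$$\tfrac12\sqrt{\mu(r_i)}\le Y(r_i)\le\tfrac32\sqrt{\mu(r_i)}\quad(i<i_*),\qquad Y(r_{i_*})\le\sqrt\chi.$$
For $r\in[r_i,r_{i+1})$, monotonicity gives
$$Y(r+2b/\sqrt\ell)\le Y(r_{i+2})\le\varepsilon Y(r_{i+1})+\sqrt\chi\le\varepsilon Y(r)+\sqrt\chi.$$

At the anchor $t_0$ we have $|T|\le CD/\ell\le p/2$. Thus (5) gives $\mu(4t_0)\ge c\ell^{-3/2}p^{1-\gamma/4}$, and (7) proves the last claim. ∎

### A.4 Proof of Lemma 3

Consider any $t\ge t_0$ with $d\le k$, and let $A$ be the support of $\hat\beta_t$. Then $u$ is supported on $T\cup A$.

By (E1), the $k'$ largest entries of $Gu$ have norm at most $CR$. Every other entry is at most $CR/\sqrt{k'}$ in absolute value. Since $\|\hat g_t\|_\infty\le t$, (3) and (E3) imply
$$Y(t+r')\le CR+\sqrt\chi,\qquad r'=CR/\sqrt{k'}+C/\sqrt\ell.\tag{8}$$
By Lemma 2, for any fixed $\varepsilon$ there is an offset $r''=r'+C_\varepsilon/\sqrt\ell$ with $Y(t+r'')\le\varepsilon R+2\sqrt\chi$.

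For $l\in T$, monotonicity of the subdifferential gives $u_l(g_l-\hat g_{t,l})\le\delta\bar t|u_l|$. With (E2), (E3) and Lemma 1, this yields
$$u_T^\top Gu\le C\|u_T\|\sqrt W.\tag{9}$$
For $l\notin T$ we have $u_l\hat g_{t,l}=t|u_l|$, so
$$u_l(Gu)_l\le|u_l|(|g_l+\xi_l|-t+|e_l|).\tag{10}$$
Bound $|g_l+\xi_l|-t$ by $(|g_l+\xi_l|-t-r'')_++r''$, and use $k/k'\to0$. For every $T\subseteq J\subseteq T\cup A$ we obtain
$$u_J^\top Gu\le\|u_J\|\Big\{C\sqrt W+2\varepsilon R+C_\varepsilon\sqrt{|J\setminus T|/\ell}\Big\}.\tag{11}$$
Take $J=T\cup A$ and a small constant $\varepsilon$. Since $u^\top Gu\ge cR^2$, the first inequality of (2) follows.

Next,
$$Q(\hat\beta_t)=Q(\beta^\circ)-2u^\top(g+\xi+e)+u^\top Gu.$$
Both $\|(g+\xi+e)_{T\cup A}\|$ and $R$ are at most $C\sqrt{B+\chi+\ell d}$. Hence (E4) proves the second inequality.

Finally, suppose some $t\in[t_0,(1+\delta)t_0)$ had $d\le k$. Then $R^2\le C\delta^2N+o(N)$, so $r'\le2t_0$ for small $\delta$. Since $B\le CD$ at this anchor, (8) would give
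$$Y(4t_0)^2\le C(D+\chi+k)\le C\sqrt\ell\,p^{1-\gamma}.$$
This contradicts Lemma 2. The interval contains a grid point for large $N$, so in either version of the path all candidates exceed $t_0$. ∎

### A.5 Proof of Lemma 4

*Step 1: an incoherence bound.* Let $\mathcal E=\{l:|\xi_l|>t_0/4\}$. Apply Bernstein's inequality to signed sums over $J$, and take a union over signs. This gives
$$P(J\subseteq\mathcal E)\le p^{-c_1|J|}\qquad(|J|\le k').$$
In particular, Markov's inequality gives $\|g_{\mathcal E}\|\le\eta\|g\|$ at all anchors with probability tending to one.

We also claim that, with probability tending to one,
$$|v^\top\Sigma v'|\le C\|v\|\{\eta\|v'\|+\sqrt{\|v\|_0}\,\|v'\|_\infty\}\tag{12}$$
whenever $\|v\|_0\le ck'$ and $v'$ is supported on $\mathcal E$.

We use the moment method of Schmidt et al. (1995). Fix an $m$-sparse unit vector $v$. Put $n=\lceil6m/c_1\rceil$ and $\alpha_l=\min\{n(\Sigma v)_l^2/\eta^2,1\}$, so that $\sum_l\alpha_l\le Cn/\eta^2$. If $\sum_{l\in\mathcal E}\alpha_l\ge2n$, then the sum of $\alpha_{l_1}\cdots\alpha_{l_n}$ over ordered distinct indices in $\mathcal E$ is at least $n^n$. Therefore
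$$P\Big(\sum_{l\in\mathcal E}\alpha_l\ge2n\Big)\le(Cp^{-c_1}/\eta^2)^n\le p^{-3m}.$$
On the complementary event, the entries of $(\Sigma v)_{\mathcal E}$ with $\alpha_l<1$ have squared norm at most $2\eta^2$. Fewer than $2n$ entries remain, and their $\ell_1$ norm is at most $C\sqrt m$. The $m$-sparse unit vectors have an $\eta$-net of size at most $p^{2m}$. A union over the net, $m$ and the anchors proves (12).

*Step 2: reduction to large noise.* We have
$$NL(\hat\beta_t)=B-2g^\top u+u^\top\Sigma u.\tag{13}$$
The lemma is immediate if $B\le\chi/\delta^2$ or $R\le\eta\sqrt B$. Otherwise $W\le2\eta^2R^2$ and $R\ge1$, and (2) gives $R^2\le Ck/\ell$.

By (3), each $l\in A\setminus(T\cup\mathcal E)$ satisfies $|(Gu)_l|+|e'_l|\ge t/5$. There are at most $CR^2/\ell$ such indices. Hence $J_0=T\cup(A\setminus\mathcal E)$ has size at most $m=\lceil CR^2/(\eta^2\ell)\rceil$.

*Step 3: $u$ has little mass on $J_0$.* Put $q=\lceil\eta^{-2}\rceil$. For $i\ge1$, form $J_i$ by adding to $J_0$ the $mq^i$ largest nonzero entries of $u$ outside $J_0$, or all of them if there are fewer. For some $1\le i\le q$ we have $\|u_{J_{i+1}\setminus J_i}\|\le\eta R$.

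Let $v=u_{J_i}$ and $v'=u_{J_{i+1}^c}$. Then $|J_i|\le2mq^i=o(k')$. The vector $v'$ is supported on $\mathcal E$, and $\|v'\|_\infty\le R/\sqrt{mq^{i+1}}$. By (12) and (E1),
$$v^\top Gu\ge c\|v\|^2-C\eta\|v\|R.$$
On the other hand, $|J_i|/\ell=o(R^2)$, so (11) with $\varepsilon=\eta$ gives $v^\top Gu\le C\eta\|v\|R$. Thus $\|u_{J_0}\|\le\|v\|\le C\eta R$, and
$$|g^\top u|\le\|g\|\|u_{J_0}\|+\|g_{\mathcal E}\|R\le C\eta\sqrt B\,R.$$
Substitution in (13) gives $NL(\hat\beta_t)\ge(1-C\eta^2)B$. ∎

### A.6 Proof of Theorem 1

Put $M=NL^*+\chi/\delta^2$, and choose a candidate $t_*$ with $NL(\hat\beta_{t_*})\le M$. Write $B(t)=B_{\bar t}$ and $d_t=\|\hat\beta_t\|_0$. Lemma 4 gives $B(t_*)\le(1+C\eta)M$.

*Step 1: above the oracle, the noise is small.* Let $t<t'$ be candidates. On the support of $\hat\beta_{t'}$, the entries of $\hat g_{t'}-\hat g_t=-\sqrt NG(\hat\beta_{t'}-\hat\beta_t)$ have magnitude at least $t'-t$. By (E1),
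$$d_{t'}(t'-t)^2\le CN\|\hat\beta_{t'}-\hat\beta_t\|^2.\tag{14}$$
Comparing any $t\ge(1+\eta)t_*$ with $t_*$ gives $\ell d\le C\eta^{-2}(B+R^2+M)$. Substituting in (2), we find for large $N$ that
$$R^2\le C\delta^2(B+M),\qquad |Q(\hat\beta_t)-B|\le C\eta(B+M).\tag{15}$$

*Step 2: a comparison point.* Choose candidates $t',t''$ with $t'/t_*\in[1+\eta,1+2\eta]$ and $t''/t_*\in[1+3\eta,1+4\eta]$. By Lemma 1, $B(t')\le B(t'')\le(1+C\eta)M$. Lemma 1 and (15) also give $\sqrt N\|\hat\beta_{t''}-\hat\beta_{t'}\|\le C\eta\sqrt M$. Hence (14) and (15) yield
$$d_{t''}\le CM/\ell,\qquad Q(\hat\beta_{t''})\le(1+C\eta)M.$$
Compare the criterion at $\hat t$ and $t''$, applying the mean value theorem to the logarithm. Both values of RSS lie in $[c,C]$, so
$$Q(\hat\beta_{\hat t})+ca\,d_{\hat t}\le M':=(1+C\eta+Ca/\ell)M.\tag{16}$$

*Step 3: the selected fit.* We have $B(\hat t)\le(1+C\eta)M'$. This follows from (15) and (16) if $\hat t\ge(1+\eta)t_*$, and from monotonicity otherwise. At $\hat t$, (2) and (16) now give
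$$ca\,d\le C\big(M'+d+\delta\sqrt{M'\ell d}\big).$$
For $a\ge a_0$ this implies $d\le CM'(a^{-1}+\delta^2\ell a^{-2})$. Then (2) gives $R^2\le C\delta^2M'$, and
$$NL(\hat\beta_{\hat t})\le(\sqrt B+CR)^2\le(1+C\eta)M'.$$
Since $\chi/\nu$ may diverge arbitrarily slowly, both displayed bounds follow after renaming $\eta$.

*Step 4: the size of $L^*$.* Lemma 1 gives $B\ge cD$ at every anchor. If $D/\nu\to\infty$, take $\chi=o(D)$ and apply Lemma 4.

If $D+\nu=o(k\ell)$, take $\chi=o(k\ell)$. The argument is the usual one for large penalties (Bickel et al., 2009). Consider any $t$ with $\bar t>C_0\sqrt\ell$, without assuming $d\le k$. By Lemma 1, $|T|+W/t^2=o(k)$. Outside $T$ we have $|g_l+\xi_l|+|e''_l|\le0.8t$. Inequalities (9) and (10) did not use $d\le k$, and they give
$$u^\top Gu+0.2t\|u_{T^c}\|_1\le C\sqrt W R.$$
Thus $\|u_{T^c}\|_1\le o(\sqrt k)R$. Split $u_{T^c}$ into blocks of size $k$ in decreasing magnitude. The blocks after the first have norms summing to $o(R)$, so (E1) gives $u^\top Gu\asymp R^2$. Consequently $R^2\le CW$, and $\|(Gu)_J\|\le CR$ for $|J|\le k$.

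Every active $l\notin T$ has $|(Gu)_l|+|e'_l|\ge0.2t$. Hence $\min(|A\setminus T|,k)\le CW/t^2=o(k)$, and $d\le k$. All such $t$ are therefore candidates. Choosing one with $t\asymp\sqrt\ell$ gives $NL^*\le C(D+\chi)$. ∎

### A.7 Proof of Theorem 2

Both examples have $\Sigma=I$. Put $\hat\vartheta=\sqrt N\hat\beta_t$ and $\zeta=N^{-1/2}\sum_ix_iy_i$. With $\mathrm{soft}_t$ denoting soft thresholding, the optimality conditions give
$$\hat\vartheta=\mathrm{soft}_t\{\zeta+(I-G)\hat\vartheta\},\qquad \Gamma_t:=N\{\mathrm{RSS}(0)-\mathrm{RSS}(\hat\beta_t)\}=\hat\vartheta^\top G\hat\vartheta+2t\|\hat\vartheta\|_1.\tag{17}$$
Splitting into blocks extends the first bound in (E1) to all vectors with $\|v\|_1\le C\sqrt k\|v\|$. The statements below hold with probability tending to one.

*Part 1.* First let $z\sim N(0,I_{p+1})$, so that $L^*=0$. Given the responses, the $\zeta_l$ are i.i.d. centered normal with variance tending to one.

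Let $m=\lfloor c_2k\rfloor$ for a small constant $c_2$. Choose $t$ so that the conditional expected number of indices with $|\zeta_l|>t$ is $m$. Put $S=\mathrm{soft}_t(\zeta)$ and $J=\{l:|\zeta_l|>t-1/t\}$. Normal tail estimates and Chebyshev's inequality give, with absolute constants,
$$|J|\le Cm,\qquad \|S\|_1\asymp m/t,\qquad \|S\|^2\asymp m/t^2.$$
At every penalty $t'\ge t$, optimality implies
$$\hat\vartheta^\top G\hat\vartheta+\|\hat\vartheta_{J^c}\|_1/t\le\|S\|\|\hat\vartheta\|.$$
Hence $\|\hat\vartheta\|_1\le C\sqrt m\|\hat\vartheta\|$ and $\|\hat\vartheta\|\le2\|S\|$. Each active index outside $J$ has $|(G\hat\vartheta)_l|\ge1/t$. Counting as in A.6 gives $d_{t'}\le Cm<k$, so $t$ is a candidate.

At $t$, (17) gives $\|(\hat\vartheta-S)_J\|=o(\|S\|)$. Thus $\|\hat\vartheta\|_1\ge cm/t$ and $\Gamma_t\ge cm$. If $a$ is below a small absolute constant, the criterion at $t$ is smaller than at the zero fit by at least $cm$. Therefore $\Gamma_{\hat t}\ge ck$.

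A nonzero fit has $\hat t\le\|\zeta\|_\infty\le C\sqrt\ell$. So at $\hat t$,
$$ck\le C\|\hat\vartheta\|^2+C\sqrt{k\ell}\,\|\hat\vartheta\|,$$
and $NL(\hat\beta_{\hat\lambda})=\|\hat\vartheta\|^2\ge ck/\ell$.

For a general bounded $a$, multiply each Gaussian vector by $\sqrt q$ times an independent Bernoulli$(1/q)$ variable. Conditions (C1)–(C2) hold with $K$ depending on $q$. The procedure is then the Gaussian one on $n=(1+o_p(1))N/q$ observations, with penalty $an/N$. A large constant $q$ proves the claim.

*Part 2.* Let $x\sim N(0,I_p)$ and $y=\beta_1x_1+\epsilon$, with independent standard normal noise and $N\beta_1^2=(2+\alpha')\ell$. Then $\zeta_1=\sqrt N\beta_1+O_p(1)$. For each fixed $i$, the $i$th largest of $|\zeta_2|,\ldots,|\zeta_p|$ is $(1+o_p(1))\sqrt{2\ell}$.

Fix $\varepsilon>0$. For all $t\ge(1+\varepsilon)\sqrt{2\ell}$, the fit using only $x_1$ satisfies the other optimality conditions strictly. It is therefore the Lasso solution, and these penalties are candidates. Letting $\varepsilon\downarrow0$ gives $NL^*\le(2+o_p(1))\ell$.

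Theorem 1 now bounds $d_{\hat t}$ by a constant depending on $\alpha$. Hence $\|\hat\vartheta\|=O(\sqrt\ell)$ and $\|(I-G)\hat\vartheta\|_\infty=o(\sqrt\ell)$. One of a bounded number of the largest null scores is inactive, so (17) gives $\hat t\ge(1-o_p(1))\sqrt{2\ell}$. Every selected null coefficient of $\hat\vartheta$ is then $o_p(\sqrt\ell)$, and
$$\Gamma_{\hat t}=(\zeta_1^2-\hat t^2)_++o_p(\ell)\le\alpha'\ell+o_p(\ell).$$
Since $\mathrm{RSS}(0)\to1$, this gain cannot pay for one variable. The selected fit is zero, and its scaled loss is $(2+\alpha')\ell$.

Sufficiency in the final assertion is Theorem 1. For necessity, pass to a subsequence on which either $a$ is bounded or $a/\ell$ is bounded below. ∎

### A.8 Proof of Theorem 3

Write $w_i=w(\epsilon_i)$ and $\rho_i=KK's\sqrt{\ell/i}$. Constants here may also depend on $\tau$ and $K'$.

Under (S3), $|\tilde\epsilon_i-\epsilon_i|\le\rho_i$. A weight can therefore be wrong only if $|\epsilon_i|\le\rho_i$. By the density bound and Chebyshev's inequality, this occurs at most $F=Cs\sqrt{N\ell}$ times with probability tending to one. For $v=\Theta_j/\Theta_{jj}$, Markov's inequality also gives
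$$\sum_i(1+|v^\top x_i|)\rho_i1\{|\epsilon_i|\le\rho_i\}=O_p(s^2\ell\log N)=o_p(\sqrt N).\tag{18}$$

Apply Theorem 1 to $z_i=\sqrt{w_i}(x_{i,-j}^\top,x_{ij})^\top$ with $\omega_i=\tilde w_i/w_i$. Conditions (S1)–(S2) imply its assumptions after a change of constants. They also give $D+\nu=O(\mathcal M)=o(k\ell)$, where $\mathcal M=s_j\ell+s^2\ell\log^2N$. Thus
$$\|\hat v-v\|^2=O_p(\mathcal M/N),\qquad \|\hat v-v\|_0=O_p(\mathcal M\ell/\log^2N).$$
By Cauchy–Schwarz and (S2),
$$\sqrt\ell\,\|\hat v-v\|_1=O_p\{\mathcal M\ell/(\sqrt N\log N)\}=o_p(1).\tag{19}$$
Using (E1), the bound on wrong weights and Bernstein's inequality in turn,
$$\|\mathbf Z\hat v/N-Hv\|_\infty=O_p\Big(\sqrt{\frac{\mathcal M}N}+\frac{F\sqrt{\log N}}N+\sqrt{\frac\ell N}\Big)=O_p\Big(\sqrt{\frac{\mathcal M}N}\Big).\tag{20}$$
The vector $Hv$ has $j$th entry $1/\Theta_{jj}$ and all other entries zero.

From (1),
$$(\mathbf Z\hat v/N)_j\sqrt N(\tilde\beta_{\mathrm{de},j}-\beta_{0j})=\frac1{\sqrt N}\sum_i\tilde w_i\epsilon_i\hat v^\top x_i-\sqrt N(\mathbf Z\hat v/N)_{-j}^\top(\tilde\beta-\beta_0)_{-j}.$$
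By (20) and (S3), the last term is $O_p(s\sqrt{\mathcal M\ell/N})=o_p(1)$. By (18), (19) and $\|\sum_iw_i\epsilon_ix_i\|_\infty=O_p(\sqrt{N\ell})$, the first term equals $N^{-1/2}\sum_iw_i\epsilon_iv^\top x_i+o_p(1)$.

These summands are centered and have bounded fourth moments. Their variance is bounded below, because the density bound implies $E(\epsilon^2\mid x)\ge c$. Lyapunov's theorem applies.

For the variance estimate, note that $r\mapsto w(r)r$ is 1-Lipschitz. Also $\max_i|(\hat v-v)^\top x_i|=o_p(1)$ by (19), and $N^{-1}\sum_i\rho_i^2\{1+(v^\top x_i)^2\}=o_p(1)$. Hence
$$\hat v^\top\mathbf M\hat v/N-E\{w(\epsilon)\epsilon v^\top x\}^2\to0$$
in probability. The studentized limit follows.

It remains to verify (S3) under the stated sufficient conditions. With probability tending to one, three facts hold:

- $\|\sum_{i\le n}w_i\epsilon_ix_i\|_\infty\le C\sqrt{n\ell}$ for all $n\le N$.
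- The first $n$ rows have restricted eigenvalue at least $c$ for all $n\ge N_1$. This follows from the net and block arguments above, since $N_1\gg s\ell$.
- $K\sum_i\rho_i1\{|\epsilon_i|\le\rho_i\}\le\sqrt{N_1\ell}$, for any fixed $K'$. This follows from (18), which does not use (S3).

Suppose the bound in (S3) holds before batch $b$. Then the gradient of the batch loss at $\beta_0$ has sup-norm at most $(C+1)\sqrt{\ell/N_b}\le\lambda_b/2$, for $A$ large. All weights are at least $\min(\tau,1-\tau)$, so the basic Lasso inequality gives $\|\tilde\beta_b-\beta_0\|_1\le C's\lambda_b$. Here $C$ and $C'$ do not depend on $K'$. Taking $K'=C'A$ completes the induction. ∎
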